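# The critical smoothing radius for isoperimetry of non-convex weakly smooth potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin algorithms for a weakly smooth potential $U$ often replace it by $U_\mu=\mathbb E\,U(\cdot+\mu\xi)$. Nguyen, Dang and Chen analyse the non-convex case by assuming that $e^{-U_\mu}$ satisfies a log-Sobolev inequality. We determine when such an inequality is inherited from $e^{-U}$. Fix a mixture weakly smooth class whose Lipschitz term has coefficient $L$, fix a spectral gap $\gamma<L$, and let $d\to\infty$. For Gaussian noise there is a sharp threshold at $\mu_*=(4\gamma/(L^3d))^{1/4}$. Below $(1-\varepsilon)\mu_*$ the smoothed spectral gap stays bounded away from zero, and at $(1+\varepsilon)\mu_*$ it can be as small as $e^{-c\sqrt d}$. Under a log-Sobolev inequality with $L/\gamma$ above a universal constant, the worst-case loss is $\exp(\Theta(\mu^4d))$ for $Cd^{-1/4}\le\mu\le c$, for Gaussian and $p$-generalized Gaussian noise alike. When $\mu^4d\to\infty$, our log-Sobolev examples have vanishing smoothing bias in total variation. Yet the Gaussian-smoothed Langevin algorithm, started from an overdispersed Gaussian with any step size up to $1/(8L)$, needs $e^{c\mu^4d}$ iterations on them, while the unsmoothed algorithm needs $O(d\log d)$.

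**Keywords:** Langevin Monte Carlo, randomized smoothing, Poincaré inequality, log-Sobolev inequality, lower bounds.

## 1. Introduction

Consider sampling from $\pi\propto e^{-U}$ on $\mathbb R^d$ when $\nabla U$ need not be Lipschitz. Chatterji, Diakonikolas, Jordan and Bartlett [8] proposed running the unadjusted Langevin algorithm (ULA) with gradients taken at randomly perturbed points:
$$x_{k+1}=x_k-\eta\nabla U(x_k+\mu\xi_k)+\sqrt{2\eta}\,z_k. \tag{1.1}$$
Here $z_k\sim N(0,I_d)$, the $\xi_k$ are copies of a noise vector $\xi$, and all are independent. This is a stochastic-gradient Langevin algorithm for
$$\pi_\mu\propto e^{-U_\mu},\qquad U_\mu(x)=\mathbb E\,U(x+\mu\xi).$$
Smoothed potentials also serve as reference potentials in other samplers [12].

Smoothing preserves strong convexity for every $\mu$. Nguyen, Dang and Chen [15] extended the method to non-convex, $\alpha$-mixture weakly smooth potentials and to $p$-generalized Gaussian noise. Their results for plain ULA make assumptions on $\pi$. Their Theorem 3.2, on (1.1), instead assumes a log-Sobolev inequality for $\pi_\mu$, with a new constant $\gamma_1$. We ask how far this hypothesis can be replaced by one on $\pi$.

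To our knowledge, the best general answer so far comes from bounded perturbation [13]. For an $L$-Lipschitz gradient it loses a factor $e^{L\mu^2d}$, so it is dimension-free only for $\mu=O(d^{-1/2})$. Results on Lipschitz perturbations [1, 6, 7] stop at the same scale, since the general bound on $|\nabla U_\mu-\nabla U|$ is $L\mu\sqrt d$. This covers the small radii used in the final tuning of [15], but does not tell whether a loss ever occurs.

We show that it does, and that the true scale is $d^{-1/4}$. In the following summary the smoothness constants and $\gamma$ are fixed, $L_N$ is the coefficient of the Lipschitz term of the mixture, and $d$ is large.

First, under a Poincaré inequality with constant $\gamma<L_N$, Gaussian smoothing has the sharp threshold
$$\mu_*=\Big(\frac{4\gamma}{L_N^3\,d}\Big)^{1/4}. \tag{1.2}$$
Across it, the worst-case spectral gap of $\pi_\mu$ falls from a constant to $e^{-\Theta(\sqrt d)}$. The Hölder terms of the mixture do not affect the threshold.

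Second, under a log-Sobolev inequality with $L_N/\gamma$ above a universal constant, the worst-case value of $\gamma_1$ is
$$\gamma\exp\big(-\Theta(\mu^4d)\big),\qquad Cd^{-1/4}\le\mu\le c .$$
This holds for every $p\in[1,2]$.

Third, the loss can occur when the smoothing bias is negligible. If $\mu^4d\to\infty$, the log-Sobolev examples have $TV(\pi,\pi_\mu)\to0$. Nevertheless (1.1), with Gaussian noise, $x_0\sim N(0,2I_d/L_N)$ and $\eta\le1/(8L_N)$, is trapped for $e^{c\mu^4d}$ steps.

Section 2 gives the assumptions. Section 3 states the examples and the matching guarantees, Section 4 treats the algorithm, and Section 5 concludes. Proofs are in the appendices.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $H(\cdot|\cdot)$ for KL divergence. For a probability measure $\nu$, let $\gamma_P(\nu)$ and $\gamma_{LS}(\nu)$ be the largest constants such that
$$\gamma_P\operatorname{Var}_\nu f\le\int|\nabla f|^2d\nu,\qquad \gamma_{LS}\operatorname{Ent}_\nu f^2\le2\int|\nabla f|^2d\nu$$
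for all locally Lipschitz $f$. The positive constants $c,C$ may change from line to line.

### 2.1 Assumptions on the potential

**Assumption 2.1** ($\alpha$-mixture weakly smooth [15]). For some $0<\alpha_1<\dots<\alpha_N=1$ and $L_i>0$,
$$|\nabla U(x)-\nabla U(y)|\le\sum_iL_i|x-y|^{\alpha_i}.$$

We take $\alpha_N=1$ because otherwise $U$ grows subquadratically, which excludes both the log-Sobolev inequality and $2$-dissipativity. Our guarantees need only the following weaker condition, familiar from universal gradient methods [14].

**Assumption 2.2.** $U\in C^1(\mathbb R^d)$, and for all $x,y$,
$$|U(y)-U(x)-\langle\nabla U(x),y-x\rangle|\le\tfrac L2|y-x|^2+M .$$

By integration along segments, Assumption 2.1 implies Assumption 2.2 for every $L>L_N$, with the dimension-free constant
$$M=\sup_{r\ge0}\Big(\sum_i\frac{L_ir^{1+\alpha_i}}{1+\alpha_i}-\frac{Lr^2}2\Big).$$
An $L$-Lipschitz gradient gives $M=0$.

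### 2.2 Assumption on the smoothing noise

The following is in force throughout.

**Assumption 2.3.** The noise $\xi$ has mean zero and covariance $I_d$, and its law has $\gamma_P\ge K^{-2}$.

Necessarily $K\ge1$, and Gaussian noise has $K=1$. The $p$-generalized Gaussians with $1\le p\le2$, normalized to unit variance, have $K^2\le12$ by [4] and tensorization. This normalization changes the $\mu$ of [15] by a bounded factor.

We use three scale-invariant parameters:
$$\kappa=\frac L\gamma,\qquad \Gamma=L\mu^2d,\qquad \Lambda=\frac{L^3\mu^4d}{\gamma}.$$

## 3. Isoperimetry of the smoothed target

### 3.1 The bounded perturbation estimate

Assumption 2.2 gives $|U_\mu-U|\le\Gamma/2+M$. Hence, by [13],
$$\gamma_P(\pi_\mu)\ge e^{-\Gamma-2M}\gamma_P(\pi),\qquad \gamma_{LS}(\pi_\mu)\ge e^{-\Gamma-2M}\gamma_{LS}(\pi). \tag{3.1}$$

### 3.2 Main result: smoothing can create a bottleneck

Call $U$ *admissible* if it is radial, $\nabla U$ is $L$-Lipschitz, and $\langle\nabla U(x),x\rangle\ge cL|x|^2$, with $c$ as in the theorem at hand. Such a potential satisfies Assumption 2.1 with $L_N=L$, whatever the other constants are. It is $2$-dissipative, and its only critical point is the origin.

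**Theorem 3.1** (Poincaré inequality). *For each $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Suppose*
$$1+\varepsilon\le\kappa\le d,\qquad K^2L\mu^2\le c,\qquad \Gamma\ge C,\qquad \Lambda\ge4+\varepsilon .$$
*Then there is an admissible $U$ with*
$$\gamma_P(\pi)\ge\gamma,\qquad \gamma_P(\pi_\mu)\le\gamma e^{-c\Gamma},\qquad TV(\pi,\pi_\mu)\le C\sqrt\kappa\,e^{-c\sqrt\Gamma}.$$

**Theorem 3.2** (log-Sobolev inequality). *There are universal $c,C>0$ with the following property. Put $m=\min\{\Lambda,\Gamma\}$, and suppose*
$$C\le\kappa\le d,\qquad K^2L\mu^2\le c,\qquad m\ge C .$$
*Then there is an admissible $U$ with*
$$\gamma_{LS}(\pi)\ge\gamma,\qquad \gamma_{LS}(\pi_\mu)\le\gamma_P(\pi_\mu)\le\gamma e^{-cm},\qquad TV(\pi,\pi_\mu)\le C\sqrt\kappa\,e^{-c\sqrt m}.$$

*Proofs.* See Appendix B.

Informally, smoothing evaluates a radial potential at $\sqrt{|x|^2+\mu^2d}$, while the volume element is still evaluated at $|x|$. Near the radius $\sqrt{d/L}$, the mismatch is an outward force of size $L^{3/2}\mu^2\sqrt d$. A spectral gap $\gamma$ allows a long stretch on which the inward force is only $2\sqrt\gamma$. When $\Lambda>4$, the net force on that stretch changes sign.

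### 3.3 Matching guarantees

**Theorem 3.3.** *Let $U$ satisfy Assumption 2.2 and let $0<\gamma\le L$. The following hold with universal $c,C>0$.*

*(a) For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, if $\gamma_P(\pi)\ge\gamma$, $d\ge C_\varepsilon(1+M)$ and $K^2\Lambda\le4-\varepsilon$, then*
$$\gamma_P(\pi_\mu)\ge c\,\varepsilon^2e^{-4M}\gamma .$$

*(b) If $\gamma_{LS}(\pi)\ge\gamma$ and $d\ge1+M$, then for every $\mu>0$,*
$$\gamma_{LS}(\pi_\mu)\ge\gamma\exp\big(-C(1+M+\min\{K^2\Lambda,\Gamma\})\big).$$

*Proof.* See Appendix C.

The main step writes the effect of smoothing as the divergence of a Lipschitz vector field. A change of variables then cancels this divergence against a Jacobian.

**Corollary 3.4.** *Fix the constants in Assumptions 2.1 and 2.3, a number $0<\gamma<L_N$, and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on these, such that for all large $d$:*

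*(i) If $\mu\le(1-\varepsilon)\mu_*/\sqrt K$, every $U$ in the class with $\gamma_P(\pi)\ge\gamma$ has $\gamma_P(\pi_\mu)\ge c$.*

*(ii) If $(1+\varepsilon)\mu_*\le\mu\le c$, the infimum of $\gamma_P(\pi_\mu)$ over these $U$ lies between $e^{-C\mu^2d}$ and $e^{-c\mu^2d}$.*

*(iii) Suppose $L_N/\gamma$ exceeds a universal constant and $Cd^{-1/4}\le\mu\le c$. The infimum of $\gamma_{LS}(\pi_\mu)$ over $U$ in the class with $\gamma_{LS}(\pi)\ge\gamma$ lies between $e^{-C\mu^4d}$ and $e^{-c\mu^4d}$.*

*Proof.* For (i), apply Theorem 3.3(a) with $L>L_N$ so close to $L_N$ that $(1-\varepsilon)^4L^3<L_N^3$. For (ii), use Theorem 3.1 with $L=L_N$, together with (3.1). For (iii), use Theorems 3.2 and 3.3(b), noting that $L^2\mu^4d\le m\le\Lambda$ when $L\mu^2\le1$. ∎

For Gaussian noise $K=1$, so (i) and (ii) meet at $\mu_*$.

## 4. Extended result: the smoothed algorithm is trapped

A small spectral gap for $\pi_\mu$ does not by itself give a lower bound for the discrete chain (1.1). We prove one directly.

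**Theorem 4.1.** *There are universal $c,C>0$ with the following property. Fix $L,\gamma$ with $L/\gamma\ge C$. Let $\xi$ be Gaussian, and let $\mu=\mu_d$ satisfy $L\mu^2\le c$ and $\mu^4d\to\infty$. Take the potentials constructed for Theorem 3.2, and let $p_k$ be the law of $x_k$ in (1.1) with $p_0=N(0,2I_d/L)$. Then, as $d\to\infty$,*
$$TV(\pi_\mu,\pi)\to0,\qquad \inf_{0<\eta\le1/(8L)}\ \ \inf_{k\le\exp(cL^2\mu^4d)}TV(p_k,\pi)\to1 .$$

*Proof.* See Appendix D.

For comparison, plain ULA with $\eta\le\gamma/(4L^2)$ satisfies
$$H(p_k|\pi)\le e^{-\gamma\eta k}H(p_0|\pi)+8\eta dL^2/\gamma$$
by [16, Theorem 1]. Admissibility gives $H(p_0|\pi)=O(d)$. So from the same start, plain ULA reaches any fixed accuracy in $O(d\log d)$ steps.

## 5. Conclusion

At fixed smoothness and isoperimetric constants, the log-Sobolev hypothesis on $\pi_\mu$ in [15, Theorem 3.2] follows from the one on $\pi$, with dimension-free loss, when $\mu=O(d^{-1/4})$. For $L_N/\gamma$ above a universal constant this range cannot be enlarged, whichever $p$-generalized Gaussian is used.

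We have not identified the constant in the log-Sobolev exponent, or the behaviour at $\Lambda=4$. For non-Gaussian noise, our results place the Poincaré threshold only between $\Lambda=4/K^2$ and $\Lambda=4$.

## Appendix A. Standard facts

We use the following facts; see [3].

- **(F1)** Adding a function of oscillation at most $b$ to the potential changes $\gamma_P$ and $\gamma_{LS}$ by a factor at most $e^b$.
- **(F2)** Pushing forward by an $A$-Lipschitz map divides either constant by at most $A^2$.
- **(F3)** Always $\gamma_{LS}\le\gamma_P$. The standard Gaussian has $\gamma_{LS}=1$, and under it $\log\mathbb Ee^{f-\mathbb Ef}\le\operatorname{Lip}(f)^2/2$. The unit sphere in $\mathbb R^d$ has spectral gap $d-1$.
- **(F4)** If $f$ is $1$-Lipschitz, then $\nu(f-\mathbb E_\nu f\ge t)\le3e^{-t\sqrt{\gamma_P(\nu)}}$.
- **(F5)** (Rothaus.) If $\operatorname{Ent}f^2\le A\int|\nabla f|^2+D\int f^2$ for all $f$, then $2/\gamma_{LS}\le A+(D+2)/\gamma_P$.
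- **(F6)** $\int f\,d\nu\le H(\nu|\pi)+\log\int e^fd\pi$. In particular, $\nu(E)\log(1/\pi(E))\le H(\nu|\pi)+\log2$.

## Appendix B. Proofs of the lower bounds

### B.1 A family of radial potentials

Fix $\delta\in(0,1/100]$. Constants in this appendix depend only on $\delta$. For a length $\ell$, put
$$r_0=\sqrt{d-1},\quad \sigma^2=\mu^2d,\quad \lambda=\mu^2\sqrt d,\quad \beta=(1-8\delta)\lambda,\quad B=\lambda\ell .$$
Assume, with $B_0(\delta)$ sufficiently large, that
$$K\mu\le\delta,\qquad \lambda/\delta^2\le\ell\le\delta r_0/2,\qquad B\ge B_0(\delta). \tag{B.1}$$
Then $\lambda\le\delta\sqrt B$, $\sqrt B\le\delta\ell$ and $B\le\mu^2d\le d$. In particular, $d$ is large.

Write $s=r-r_0$ for a radius $r>0$. Under the standard Gaussian, $s$ has potential
$$w_0(s)=\tfrac12(r^2-r_0^2)-r_0^2\log(r/r_0).$$
For $s\ge0$ we have $1\le w_0''\le2$. Hence $s\le w_0'\le2s$ and $(w_0')^2\le4w_0$ there.

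Define
$$q(s)=\beta+(\sqrt B-\delta s)_++2\lambda(3-s/\ell)_++\delta(s-4\ell)_+ .$$
Let $w=w_0$ for $s\le0$ and $w'=\min\{w_0',q\}$ for $s\ge0$. Our potential is
$$U(x)=\psi(|x|),\qquad \psi(0)=0,\qquad \psi'(r)=w'(s)+r_0^2/r .$$
Under $\pi$, the variable $s=|x|-r_0$ has density proportional to $e^{-w}$.

**Lemma B.1.**

*(i) $U(x)=|x|^2/2$ for $s\le\sqrt B/3$, and $w'=q$ for $s\ge\ell$.*

*(ii) $\nabla U$ is $(1+2\delta)$-Lipschitz, $|\nabla U(x)|\le|x|$, and $\langle\nabla U(x),x\rangle\ge\delta|x|^2/4$.*

*(iii) $w\le C(\ell/\lambda)(w')^2$ for $s\ge0$.*

*(iv) $w(s)\ge4\lambda s$ for $s\ge\sqrt B/6$.*

*Proof.* (i) On $[0,\sqrt B/3]$ we have $w_0'\le2s\le\sqrt B-\delta s$. For $s\ge\ell$ we have $q\le5\lambda+\delta s\le s\le w_0'$.

(ii) The Hessian eigenvalues are $\psi'/r\in(0,1]$ and $\psi''$. Almost everywhere, either $\psi''=1$, or $r\ge r_0$ and $\psi''=q'-r_0^2/r^2$. Since $|q'|\le2\delta$, the first two claims follow. For $r_0\le r\le2r_0$ we have $r\psi'\ge r_0^2\ge r^2/4$. For $r\ge2r_0$ we have $s-4\ell\ge r/4$, so $\psi'\ge\delta r/4$.

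(iii) Where $w'=w_0'$, we have $w\le s^2\le(w')^2$. Elsewhere $w'=q\ge c(\lambda+(s-4\ell)_+)$, while
$$w\le\int_0^sq\le C\big(\lambda\ell+(s-4\ell)_+^2\big).$$

(iv) On $[0,\sqrt B/(2\delta)]$ we have $w'\ge\min\{s,\sqrt B/2\}$. This gives $w(s)\ge s\sqrt B/24\ge4\lambda s$ for $\sqrt B/6\le s\le\sqrt B/(2\delta)$. It also gives
$$w\big(\sqrt B/(2\delta)\big)\ge(1/\delta-1)B/4\ge24B,$$
which proves the claim up to $s=6\ell$. Beyond that point, $w'\ge2\delta\ell\ge4\lambda$. ∎

### B.2 Isoperimetry before smoothing

**Lemma B.2.** *We have $\gamma_P(\pi)\ge\gamma_0:=\min\{\beta^2/4,\,1-6\delta\}$ and $\gamma_{LS}(\pi)\ge c_1\lambda/\ell$, where $c_1=c_1(\delta)>0$.*

*Proof. The radial gap.* We use a form of the Chen–Wang criterion [9]. Let $\omega=\min\{w_0'/2,\sqrt{\gamma_0}\}$. We claim that, almost everywhere,
$$\omega'+\omega w'-\omega^2\ge\gamma_0. \tag{B.2}$$
Where $w_0'<2\sqrt{\gamma_0}$, we have $w'=w_0'=2\omega$ and $s\le2$. The left side is then at least $w_0''/2\ge1-2/r_0\ge\gamma_0$. Elsewhere $\omega=\sqrt{\gamma_0}$ and $w'\ge2\sqrt{\gamma_0}$, which again gives (B.2).

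Let $f$ be bounded and Lipschitz with $\int fe^{-w}=0$, and put $v(s)=\int_{-r_0}^sfe^{-w}$. Expand $\int(v'+\omega v)^2e^w\ge0$ and integrate by parts. The boundary term $\omega v^2e^w$ is $O(r^d)$ at $r=0$ and $O(e^{-w})$ at infinity. Thus (B.2) yields
$$\gamma_0\int v^2e^w\le\int(v')^2e^w=\int f^2e^{-w}=-\int f'v .$$
Cauchy–Schwarz now gives $\gamma_0\int f^2e^{-w}\le\int(f')^2e^{-w}$.

*The full gap.* As in [5], condition on the direction $x/|x|$, which is independent of $|x|$. The radial inequality, the spherical inequality and Cauchy–Schwarz give
$$\operatorname{Var}_\pi f\le\gamma_0^{-1}\,\mathbb E(\partial_rf)^2+\frac{\mathbb E|x|^2}{d-1}\,\mathbb E|\nabla_{\rm tan}f|^2 .$$
Integration by parts gives $\delta\,\mathbb E(s-4\ell)_+^2\le\mathbb E[w'(s)\,(s-4\ell)_+]\le1$. Therefore
$$(\mathbb E|x|^2)^{1/2}\le r_0+4\ell+\delta^{-1/2}\le(1+3\delta)r_0 .$$
Since $(1+3\delta)^{-2}\ge1-6\delta$, we obtain $\gamma_P(\pi)\ge\gamma_0$.

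*The log-Sobolev constant.* Let $J$ be the increasing map carrying $e^{-w_0}/Z_0$ to $e^{-w}/Z$, where $Z_0,Z$ are the normalizing constants. Since $w'\le w_0'$, we have $J(s)\ge s$. Also
$$J'=(Z/Z_0)\,e^{w\circ J-w_0}.$$
Lemma B.1(iii) gives $w\ge c(\lambda/\ell)s^2$ for $s\ge0$, so $Z/Z_0\le C\sqrt{\ell/\lambda}$. Let $A=C'\sqrt{\ell/\lambda}$ with $C'$ large.

Suppose $J'(s)\ge A$ at some point. Then $w(J(s))>w_0(s)$. This forces $J(s)>0$, because $w=w_0$ decreases on $(-r_0,0]$. By Lemma B.1(iii),
$$(w\circ J)'(s)\ge4\sqrt{w(J(s))}\ge2w_0'(s).$$
Consequently $(\log J')'\ge\frac12(w\circ J)'>0$ at that point.

The inequality $J'\ge A$ therefore persists to the right. On that half-line, $J'e^{-w\circ J/2}$ is positive and nondecreasing. This contradicts $\int e^{-w/2}<\infty$.

Hence $J'<A$ everywhere. The associated radial map fixes the origin, is $A$-Lipschitz, and carries the standard Gaussian to $\pi$. Apply (F2) and (F3). ∎

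### B.3 The effect of smoothing

Put $R=R(x)=\sqrt{|x|^2+\sigma^2}$ and $D=\{x:|x|\le r_0+\sqrt B/6\}$.

**Lemma B.3.** *We have*
$$\gamma_P(\pi_\mu)\le C\ell^{-2}e^{-2\delta B/3},\qquad TV(\pi,\pi_\mu)+\pi(D^c)\le C(1+\lambda^{-1})e^{-c\sqrt B}.$$

*Proof. Reduction to one dimension.* Write $U(x)=\varphi(|x|^2)$. Then $\varphi''(r^2)=(\psi''-\psi'/r)/(4r^2)$ vanishes for $r<r_0$, and $|\varphi''|\le1/d$. The variable $Q=|x+\mu\xi|^2$ has mean $R^2$. By Assumption 2.3, its variance is at most $4K^2\mu^2R^2$. Taylor's formula gives
$$|U_\mu(x)-\psi(R)|\le2K^2\mu^2R^2/d. \tag{B.3}$$

In the rest of this proof, $s=R-r_0$. The error in (B.3) is at most $1$ when $R\le2r_0$. When $R\ge2r_0$ it is at most $w(s)/4$, since $w(s)\ge\delta R^2/32$ there.

Under the measure $e^{-\psi(R(x))}dx$, the variable $s$ has density proportional to $e^{-\tilde w}$, where
$$\tilde w=w-\frac{d-2}2\log\Big(1-\frac{\sigma^2}{R^2}\Big),\qquad \tilde w'=w'-t,\qquad t=\frac{(d-2)\sigma^2}{R(R^2-\sigma^2)} .$$
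For $s\ge0$ we have $0\le t\le2\lambda$. For $0\le s\le4\ell$ we have $R\le(1+2\delta)\sqrt d$, so $t\ge(1-7\delta)\lambda$.

*The bottleneck.* Consider the intervals
$$I_0=[\ell,4\ell/3],\qquad I_1=I_0+2\ell,\qquad I_2=I_1+2\ell/3 .$$
For $s\in I_0$,
$$\tilde w(s+2\ell)-\tilde w(s)\ge\int_{4\ell/3}^{3\ell}2\lambda(3-y/\ell)\,dy-2\ell(2\lambda-\beta)\ge\Big(\frac{25}9-2.16\Big)B\ge\frac B2 .$$
On $[3\ell,4\ell]$ we have $\tilde w'=\beta-t\le-\delta\lambda$. Thus, for $s\in I_1$,
$$\tilde w(s)-\tilde w(s+2\ell/3)\ge2\delta B/3 .$$
Writing $P_j=\pi_\mu(s\in I_j)$ and using (B.3), we get $P_1\le e^{2-2\delta B/3}\min\{P_0,P_2\}$.

Let $f$ be the function of $s$ that is $0$ to the left of $I_1$, is $1$ to its right, and is linear on it. Since $R$ is $1$-Lipschitz, $\int|\nabla f|^2d\pi_\mu\le9\ell^{-2}P_1$. Also $\operatorname{Var}_{\pi_\mu}f\ge\frac12\min\{P_0,P_2\}$. This proves the first claim.

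*The mass outside $D$.* For $s\ge\sqrt B/6$, Lemma B.1(iv) gives
$$\tilde w(s)-\tilde w(0)\ge w(s)-2\lambda s\ge w(s)/2 .$$
On $[0,1]$ we have $\tilde w(s)-\tilde w(0)\le w(s)\le1$. Use this interval to bound the normalizing constants from below, and apply (B.3). We obtain
$$\pi(D^c)+\pi_\mu(D^c)\le C\int_{\sqrt B/6}^\infty e^{-w/4}\le C\lambda^{-1}e^{-B/288}.$$
The last step uses $w(\sqrt B/6)\ge B/72$ and $w'\ge\beta$ beyond that point.

*The laws on $D$.* For $x\in D$ we have $U(x)=|x|^2/2$ and $\mathbb E|x+\mu\xi|\le R\le r_0+\sqrt B/4$. By Lemma B.1(i), (ii) and (F4),
$$|U_\mu(x)-U(x)-\sigma^2/2|\le2\,\mathbb E\big(|x+\mu\xi|-r_0-\sqrt B/3\big)_+^2\le Ce^{-c\sqrt B}.$$
So the two laws conditioned on $D$ are within $Ce^{-c\sqrt B}$ in total variation. ∎

### B.4 Proofs of Theorems 3.1 and 3.2

Dilations preserve $\kappa$, $\Lambda$, $\Gamma$ and $L\mu^2$, so we may assume $L=1+2\delta$. Then $\lambda^2=\Lambda\gamma/L^3$, and in both theorems $\lambda^{-1}\le C\sqrt\kappa$. Admissibility is Lemma B.1(ii).

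For Theorem 3.1, take $\delta=\varepsilon/200$ and $\ell=\delta r_0/2$. Then $B\asymp\Gamma$, and (B.1) holds for suitable $c,C$. Moreover,
$$\beta^2\ge(1-22\delta)(4+\varepsilon)\gamma\ge4\gamma,\qquad \gamma\le\frac{1+2\delta}{1+\varepsilon}\le1-6\delta .$$
Lemma B.2 gives $\gamma_P(\pi)\ge\gamma$. Since $\ell^{-2}\le C/d\le C\gamma$, Lemma B.3 gives the other claims. The constant prefactor in the gap is absorbed because $\Gamma$ is large.

For Theorem 3.2, take $\delta=1/100$ and $\ell=\min\{c_1\lambda/\gamma,\ \delta r_0/2\}$. Then $B\asymp m$. Condition (B.1) holds when $\kappa$ and $m$ are large and $K^2L\mu^2$ is small. Lemma B.2 gives $\gamma_{LS}(\pi)\ge\gamma$. Finally $\ell^{-2}\le C\max\{\gamma/\Lambda,1/d\}\le C\gamma$, and Lemma B.3 applies as before. ∎

## Appendix C. Proofs of the guarantees

In this appendix, $\|\cdot\|$ is the $L^2(\pi)$ norm.

### C.1 Separating the Hölder terms

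The next lemma uses the convex-envelope construction of [2].

**Lemma C.1.** *Under Assumption 2.2, $U=W+h$ with $W\in C^\infty$ and*
$$-LI\preceq\nabla^2W\preceq LI,\qquad |h|\le M+1,\qquad |\nabla h|\le4\sqrt{L(M+1)} .$$

*Proof.* Let $l_x(y)=U(x)+\langle\nabla U(x),y-x\rangle$, and set
$$f(y)=\inf_x\big\{l_x(y)+\tfrac L2|y-x|^2\big\}+M+\tfrac L2|y|^2 .$$
Then $0\le f-U-\frac L2|\cdot|^2\le M$. The function $f-L|\cdot|^2$ is an infimum of affine functions, so
$$f(y+v)+f(y-v)-2f(y)\le2L|v|^2 .$$
The convex envelope $f_c$ obeys the same bound: translate every point of a convex combination representing $y$ by $\pm v$.

For each $x$, the affine function $y\mapsto l_x(y)-\frac L2|y-x|^2-M+\frac L2|y|^2$ lies below $f$, and hence below $f_c$. Evaluating at $y=x$ shows that $f_c-\frac L2|\cdot|^2$ is within $M$ of $U$. Its second differences are at most $L|v|^2$ in absolute value. Let $W$ be a symmetric mollification of it, at a scale small enough to change it by at most $1$.

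For every $r>0$, Assumption 2.2 and Taylor's formula for $W$ give $r|\nabla h|\le3(M+1)+Lr^2$. Optimize over $r$. ∎

### C.2 Smoothing as a change of variables

**Lemma C.2.** *Suppose Assumption 2.2 holds, $\gamma_P(\pi)>0$, and $\theta:=KL\mu^2/2\le1/20$. Put*
$$b=\frac{4\theta}{(1-\theta)^2}\le\frac12,\qquad \zeta=\frac{KL^{3/2}\mu^2\sqrt d}{(1-\theta)^2}\Big(1+4\sqrt{\frac{M+1}d}+\mu\sqrt L\Big).$$
*There is $g\in C^1$ with $\int(1+|\nabla g|^2)e^{-g}d\pi<\infty$ such that*
$$\|u\nabla g\|\le b\|\nabla u\|+\zeta\|u\|\qquad\text{for all }u\in H^1(\pi). \tag{C.1}$$
*Moreover, with $\pi^g\propto e^{-g}\pi$ and with $\gamma_\bullet$ denoting either $\gamma_P$ or $\gamma_{LS}$,*
$$\gamma_\bullet(\pi_\mu)\ge(1-\theta)^2e^{-4(M+1)-2\theta^2d}\,\gamma_\bullet(\pi^g). \tag{C.2}$$

*Proof. A divergence formula.* We first construct a Stein kernel as in [11]. Assumption 2.3 gives
$$|\mathbb E\langle v,\xi\rangle f(\xi)|\le K|v|\,(\mathbb E|\nabla f(\xi)|^2)^{1/2}.$$
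Apply Riesz representation in the $L^2$ closure of the gradients. It yields a matrix $A=A(\xi)$ with
$$\mathbb E\langle v,\xi\rangle f(\xi)=\mathbb E\langle Av,\nabla f(\xi)\rangle,\qquad \mathbb E|Av|^2\le K^2|v|^2 .$$
In particular, $|\mathbb EA^{\mathsf T}Y|\le K(\mathbb E|Y|^2)^{1/2}$ for every random vector $Y$.

With $W$ from Lemma C.1, define the $C^1$ vector field
$$F(x)=\int_0^\mu t\,\mathbb E\big[A^{\mathsf T}\nabla W(x+t\xi)\big]\,dt .$$
Applying the Stein identity to each $\partial_iW(x+t\,\cdot)$ gives
$$W_\mu(x)-W(x)=\int_0^\mu\mathbb E\langle\xi,\nabla W(x+t\xi)\rangle\,dt=\operatorname{div}F(x).$$
The field $F$ is $\theta$-Lipschitz. It also satisfies $L|F|\le\theta P$, where $P=|\nabla W|+L\mu\sqrt d$.

*Cancelling the divergence.* The map $T=\mathrm{id}-F$ is a diffeomorphism, and its inverse $S$ is $(1-\theta)^{-1}$-Lipschitz. The power series of the logarithm gives
$$|\operatorname{div}F+\log\det(I-\nabla F)|\le d\sum_{j\ge2}\theta^j/j\le\theta^2d .$$
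Up to a constant, the potential of $T_\#\pi_\mu$ at $y$ is
$$\big(W+h_\mu+\operatorname{div}F+\log\det(I-\nabla F)\big)(Sy).$$
Set $g=W\circ S-W$. This potential differs from $U(y)+g(y)=W(Sy)+h(y)$ by at most $2(M+1)+\theta^2d$. Facts (F1) and (F2) give (C.2).

*The gradient of $g$.* Let $x=Sy$, so that $x-y=F(x)$. Then $P(x)\le P(y)+\theta P(x)$, and therefore
$$|\nabla g(y)|\le\frac\theta{1-\theta}|\nabla W(x)|+L|F(x)|\le\frac b2P(y). \tag{C.3}$$
In particular, $\nabla g$ grows at most linearly. The measure $\pi$ has a finite second moment by (F4). So do $\pi_\mu$, $T_\#\pi_\mu$ and $\pi^g$, which gives the integrability claim.

Finally, we use an integration by parts as in [10]. For compactly supported Lipschitz $u$, write $\nabla W=\nabla U-\nabla h$ to get
$$\|u\nabla W\|^2=\int\big(u^2\Delta W+2u\langle\nabla u,\nabla W\rangle-u^2\langle\nabla h,\nabla W\rangle\big)\,d\pi .$$
Since $\Delta W\le Ld$, solving the resulting quadratic inequality gives
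$$\|u\nabla W\|\le2\|\nabla u\|+\big(\sqrt{Ld}+4\sqrt{L(M+1)}\big)\|u\| .$$
This extends to $H^1(\pi)$ by approximation and Fatou's lemma. Together with (C.3), it proves (C.1). ∎

### C.3 Perturbations satisfying (C.1)

The substitution $u=fe^{-g/2}$ used below is standard in this subject [1, 7]. Qualitative stability of the log-Sobolev inequality under Lipschitz perturbations is due to Aida and Shigekawa [1], and dimension-free bounds for strongly log-concave $\pi$ appear in [6]. We need an explicit bound without convexity, so we give a full proof.

**Lemma C.3.** *Let $g\in C^1$ satisfy (C.1) with $b\le1/2$, and suppose $\int(1+|\nabla g|^2)e^{-g}d\pi<\infty$.*

*(a) If $\gamma_P(\pi)\ge\gamma$, then $\sqrt{\gamma_P(\pi^g)}\ge(1-b/2)\sqrt\gamma-\zeta/2$.*

*(b) If $\gamma_{LS}(\pi)\ge\gamma$, then $\gamma_{LS}(\pi^g)\ge\gamma e^{-C(1+\zeta^2/\gamma)}$, with $C$ universal.*

*Proof.* It suffices to consider bounded Lipschitz test functions $f$.

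(a) Put $u=(f-a)e^{-g/2}$, with the constant $a$ chosen so that $\int u\,d\pi=0$. Then
$$\|e^{-g/2}\nabla f\|\ge\|\nabla u\|-\tfrac12\|u\nabla g\|\ge\big((1-b/2)\sqrt\gamma-\zeta/2\big)\|u\| .$$
Since $\int(f-a)^2d\pi^g\ge\operatorname{Var}_{\pi^g}f$, the claim follows.

(b) Let $z=\zeta^2/\gamma$. Taking $u=1$ in (C.1) shows that $g\in L^2(\pi)$. Normalize so that $\int g\,d\pi=0$.

*Exponential moments.* For $|t|\le2$, apply (C.1) to $u=e^{tg/2}$. It gives $\|u\nabla g\|\le2\zeta\|u\|$, and hence $\operatorname{Ent}_\pi e^{tg}\le2zt^2\int e^{tg}d\pi$. Herbst's argument yields
$$\int e^{tg}d\pi\le e^{2zt^2}\quad(|t|\le2),\qquad \int|\nabla g|^2e^gd\pi\le4\zeta^2e^{2z}. \tag{C.4}$$
To justify this, argue first with truncations of $g$, which also satisfy (C.1), and then use Fatou's lemma. In particular, $Z=\int e^{-g}d\pi$ lies in $[1,e^{2z}]$.

*A defective inequality.* Suppose $\int f^2d\pi^g=1$. Put $\mathcal E=\int|\nabla f|^2d\pi^g$ and $u=fe^{-g/2}/\sqrt Z$. By (C.1),
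$$\|\nabla u\|\le\sqrt{\mathcal E}+\tfrac14\|\nabla u\|+\zeta/2,$$
so $\|\nabla u\|^2\le4\mathcal E+\zeta^2$. By (F6) and (C.4),
$$\operatorname{Ent}_{\pi^g}f^2=\operatorname{Ent}_\pi u^2+\int u^2g\,d\pi+\log Z\le2\operatorname{Ent}_\pi u^2+4z\le\frac{16}\gamma\mathcal E+8z. \tag{C.5}$$

*The spectral gap.* Suppose also that $f\ge0$ and $\pi^g(f=0)\ge1/2$. We claim that $\mathcal E\ge\gamma e^{-C(1+z)}$. We may assume $\mathcal E\le\gamma$.

The measure $f^2\pi^g$ gives mass at least $3/4$ to $\{f\ge1/2\}$. By (C.5) and (F6), $\pi^g(f\ge1/2)\ge e^{-C(1+z)}$. By Cauchy–Schwarz and (C.4), $\pi^g(E)\le e^{4z}\pi(E)^{1/2}$ for every set $E$. So both $\{f\ge1/2\}$ and $\{f=0\}$ have $\pi$-measure at least $\rho=e^{-C_1(1+z)}$, for a universal $C_1$.

Let $t=C_2(1+z)$ with $C_2$ large, and define
$$\phi=\min\{2f,1\}\cdot\min\{1,(t+1-g)_+\}.$$
By (C.4), $\pi(g>t)\le e^{2z-t}\le\rho/2$. Thus $\pi(\phi=1)\ge\rho/2$ and $\pi(\phi=0)\ge\rho$, so $\operatorname{Var}_\pi\phi\ge\rho^2/2$. The Poincaré inequality for $\pi$ gives
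$$\frac{\gamma\rho^2}2\le8\int_{g\le t+1}|\nabla f|^2d\pi+2\int_{g>t}|\nabla g|^2d\pi\le8e^{t+1+2z}\mathcal E+8\gamma z\,e^{2z-t}.$$
For $C_2$ large, the last term is at most $\gamma\rho^2/4$. This proves the claim.

Now apply the claim to the positive and negative parts of a function minus its $\pi^g$-median. We get $\gamma_P(\pi^g)\ge\gamma e^{-C(1+z)}$. Combining this with (C.5) and (F5) finishes the proof. ∎

### C.4 Proof of Theorem 3.3

Note that $KL^{3/2}\mu^2\sqrt d=K\sqrt{\Lambda\gamma}$ and $\theta^2d=K^2\Lambda/(4\kappa)$.

(a) Here $\theta^2d\le1$, so $\theta\le d^{-1/2}$ and $\mu\sqrt L\le\sqrt2\,d^{-1/4}$. As $d/(1+M)\to\infty$, we therefore have $b\to0$ and
$$\zeta/2\le(1+o(1))\sqrt{(1-\varepsilon/4)\gamma}.$$
For $d\ge C_\varepsilon(1+M)$, Lemma C.3(a) gives $\gamma_P(\pi^g)\ge\varepsilon^2\gamma/256$. Apply (C.2).

(b) The bound with $\Gamma$ is (3.1). If $KL\mu^2>1/10$, then $\Gamma=\Lambda/(\kappa L\mu^2)\le10K^2\Lambda$, so (3.1) also gives the bound with $K^2\Lambda$. Otherwise Lemma C.2 applies, with $\zeta\le7K\sqrt{\Lambda\gamma}$ and $\theta^2d\le K^2\Lambda$. Lemma C.3(b) and (C.2) complete the proof. ∎

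## Appendix D. Proof of Theorem 4.1

Use the notation of Appendix B, with $\delta=1/100$ and $L=1+2\delta$. Then $\eta\le1/8$ and $B\ge c\mu^4d\to\infty$. Since $\kappa$ is fixed, Lemma B.3 gives $TV(\pi,\pi_\mu)\to0$ and $\pi(D)\to1$. Put
$$R_1=r_0+3\ell,\qquad R_2=r_0+4\ell,\qquad a=\frac{\delta\lambda}{12r_0}.$$

**The drift.** We claim that, whenever $R=R(x)\ge R_1$,
$$\langle x,\nabla U_\mu(x)\rangle-d+3a|x|^2\le4(R^2-R_2^2)_+. \tag{D.1}$$

If $R\ge2r_0$, then $|\nabla U_\mu(x)|\le\mathbb E|x+\mu\xi|\le R$. The left side is at most $2R^2\le4(R^2-R_2^2)$.

Now let $R_1\le R\le2r_0$. We have
$$\langle x,\nabla U_\mu(x)\rangle=2\,\mathbb E\big[\varphi'(Q)(|x|^2+\mu\langle x,\xi\rangle)\big].$$
Recall that $|\varphi''|\le1/d$ and $\operatorname{Var}Q\le4\mu^2R^2$. So replacing $\varphi'(Q)$ by $\varphi'(R^2)$ costs at most $C\mu\sqrt d$. This is at most $\delta\lambda r_0$, because $\mu^2d\ge B$ is large. Also $3a|x|^2\le\delta\lambda r_0$.

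The main term is
$$2\varphi'(R^2)|x|^2=\Big(1-\frac{\sigma^2}{R^2}\Big)\big(r_0^2+R\,w'(R-r_0)\big)\le r_0^2+G(R)+\delta R(R-R_2)_+,$$
where $G(R)=R\beta-r_0^2\sigma^2/R^2$. For $R\le R_2$ we have $r_0^2\sigma^2/R^3\ge(1-6\delta)\lambda$, so $G(R)\le-2\delta\lambda r_0$. For $R\ge R_2$ we have $G'\le4\lambda\le r_0$. In both cases the main term is at most
$$r_0^2-2\delta\lambda r_0+(R^2-R_2^2)_+ .$$
Adding the two smaller terms proves (D.1).

**One step.** Let $V(x)=e^{-aR(x)^2}$ and $a'=a/(1+4a\eta)$. Given $x_k=x$, put $y=x-\eta\nabla U(x+\mu\xi_k)$. Integrating over $z_k$ gives
$$\mathbb E_{z_k}e^{-a|x_{k+1}|^2}=(1+4a\eta)^{-d/2}e^{-a'|y|^2}\le e^{-2a'\eta d-a'|y|^2}.$$
We have $|y|^2\ge|x|^2-2\eta\langle x,\nabla U(x+\mu\xi_k)\rangle$ and $a-a'=4aa'\eta$. The inner product is an $L\mu|x|$-Lipschitz function of $\xi_k$. Therefore (F3) gives
$$\log\frac{\mathbb EV(x_{k+1})}{V(x)}\le2a'\eta\big(\langle x,\nabla U_\mu(x)\rangle-d+3a|x|^2\big).$$
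When $R(x)\ge R_1$, (D.1) and $\eta\le1/8$ bound the right side by $a(R^2-R_2^2)_+$. Hence
$$\mathbb E[V(x_{k+1})\mid x_k=x]\le\max\{V(x),e^{-aR_2^2}\}\le V(x)+e^{-aR_2^2}.$$

**The exit time.** Let $\tau$ be the first $k$ with $R(x_k)<R_1$. Given $x_0$ with $R(x_0)\ge R_2$, the last display yields $\mathbb EV(x_{k\wedge\tau})\le(k+1)e^{-aR_2^2}$. Thus
$$\mathbb P(\tau\le k\mid x_0)\le(k+1)e^{-a(R_2^2-R_1^2)}\le(k+1)e^{-\delta B/6}.$$

Under $N(0,2I_d/L)$, the event $R(x_0)\ge R_2$ has probability tending to one. Before time $\tau$ the chain is outside $D$, because $R\le r_0+\sqrt B/4<R_1$ on $D$. So $p_k(D)\to0$, uniformly over $\eta\le1/(8L)$ and $k\le e^{\delta B/12}$. Since $\pi(D)\to1$, the theorem follows. ∎
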